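# Assemble-to-order Systems Are Computationally Universal: The Complexity of Optimal and Near-Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of assemble-to-order (ATO) control with divisible quantities, linear costs and i.i.d. demand. Although the problem is convex, we show that its backlogs can store and process information. This holds even when every lead time is one period and the bill of materials is a 0/1 matrix. Three results follow. First, for every rational discount factor and service level, there is a single system with six demand scenarios whose optimal actions cannot be computed. Second, approximating the optimal cost to inverse-polynomial accuracy is PSPACE-complete, and the hardness extends to the long-run average cost. Third, at every fixed discount factor, accuracy $\epsilon$ on instances of size $N$ takes time $(N/\epsilon)^{\Theta(\log(N/\epsilon))}$ under the Exponential Time Hypothesis. Enumerating the scenario tree is therefore optimal up to the constant in the exponent. Under standard assumptions, no polynomial-time learner attains an optimality gap of $\mathrm{poly}(N)\,M^{-c}$ from $M$ samples, for any $c>0$.

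## 1 Introduction

An ATO manufacturer stocks components and decides in each period which waiting orders receive them. Optimal policies are known for one product [17] and for some two-product systems [10]. For general systems, the available guarantees include asymptotic optimality under long lead times [15, 16] and approximation ratios for the one-period problem [5]. Reiman, Wan and Wang [15] describe the general optimization problem as unsolved.

Yu, Cai, Wang and Deng [21] recently asked whether near-optimal ATO control is statistically and computationally tractable. They use convexity to design a fitted Q-iteration with input convex neural networks. Their bound on its optimality gap is polynomial in the dimension and decays nearly as $M^{-1/2}$, apart from the error of a convex regression step. They do not bound the time that this step requires. Two questions remain:

1. **Exact Control:** Does the optimal policy have a structure that an algorithm can find or a formula can express?
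2. **Near-Optimal Control:** How much computation does accuracy $\epsilon$ require, and can a polynomial statistical rate be attained in polynomial time?

**Our Contributions.** First, we prove a universality theorem. ATO systems with unit lead times can simulate any game in which a player must keep satisfying linear inequalities chosen at random. All backorder costs in these systems are additive over components, except for one slightly perturbed coefficient.

Second, we use the theorem to answer both questions. Optimal control is uncomputable, near-optimal control is PSPACE-hard, and a fixed discount factor gives matching quasi-polynomial bounds. The lower bounds hold even when the demand distribution is known.

We know of no earlier hardness result for this model. Single-item stochastic inventory control is #P-hard but has a fully polynomial approximation scheme [7]. The hardness results for queueing control [14], multistage programs [6] and probabilistic planning [12] use discrete decisions, decision-dependent randomness or partial observation. Our model has none of these features. On the algorithmic side, recent methods for convex multistage problems avoid exponential dependence on the horizon at a cost exponential in a power of $1/\epsilon$ [3, 22].

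The games that we simulate come from established tools. These are matrix encodings of Diophantine equations [2, 13] and algebraic interactive proofs [11, 18, 19]. Interactive proofs were applied to the inapproximability of stochastic optimization in [4]. Obtaining quasi-polynomial lower bounds from subexponential reductions follows [1].

## 2 ATO Control as a Computational Problem

We use the model of [21]. There are $m$ products, $n$ components and a bill of materials $A\in\mathbb R_+^{m\times n}$. The state $s=(x,\tilde u,R)$ lists on-hand components, backlog including current demand, and pipeline orders. An action consists of assembly quantities $y$ with $0\le y\le\tilde u$ and $A^\top y\le x$, and orders $z\ge0$. With unit lead times,

$$x(t+1)=I(t)+R(t),\qquad \tilde u(t+1)=B(t)+d(t+1),\qquad R(t+1)=z(t+1). \tag{1}$$

Here $I=x-A^\top y$ and $B=\tilde u-y$, and the pair $(y(t),z(t+1))$ is chosen at time $t$. The cost of period $t$ is $C(t)=\boldsymbol h^\top I(t)+\boldsymbol b^\top B(t)$.

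The demand vectors are i.i.d. with finitely many values, called *scenarios*. A policy may use the demand history and an independent random seed. Let $V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tC(t)$ and $V^*=\inf_\pi V^\pi$. An action is *optimal* at $s$ if the infimum over policies that begin with it equals $V^*(s)$.

We call a system *elementary* if:

- $A$ is a 0/1 matrix and all lead times equal one;
- all components have the same holding cost $h$;
- each product's backorder cost is its number of components, except that one cost is reduced by some $\eta<1$.

Thus $1/(1+h)$ is the critical ratio, or service level, of a component.

The *size* $N$ of an instance is the length of its description, including $\gamma$, the demand distribution and the initial state. All numerators and denominators are written in unary, so no lower bound relies on large numbers. A policy *runs in time* $\mathcal T$ if an algorithm produces its first $t$ actions in time $\mathcal T\cdot t^{O(1)}$, including preprocessing.

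## 3 Universality and Complexity Bounds

A *linear game* has a dimension $D$, an alphabet $\Gamma$ with $|\Gamma|\ge2$, and for each letter $c\in\Gamma$ a system

$$P_cw+P'_cw'\le g_c$$

with entries in $\{0,\pm1\}$. Play begins at $w_0\in[0,1]^D$. In move $i$, an independent uniform letter $c_i$ is revealed, and the player then chooses $w_i\in[0,1]^D$. The *violation* of the move is

$$\|(P_{c_i}w_{i-1}+P'_{c_i}w_i-g_{c_i})^+\|_\infty.$$

A position is *safe* if some strategy from it avoids all violations on every letter sequence. Let $\ell_k(w_0)$ be the minimum, over strategies, of the expected largest violation in the first $k$ moves. The minimum exists by compactness.

**Theorem 1 (Universality).** *Take a linear game and put $K=2|\Gamma|$. Let $\gamma\in(0,1)$, $h>0$, $p\in(0,1/4]$ and $\phi\in(0,1]$ be rationals with*

$$\frac{p^2}{K}\le 1-\frac{h}{(1+h)\phi^2}\le\frac{2p^2}{K}. \tag{2}$$

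*Put $\kappa=\phi^2p^2/(4K)$ and $\eta=(1-\gamma)\kappa$. In polynomial time one can construct:*

- *an elementary system with holding cost $h$ and at most $K+2$ scenarios ($K+1$ if $\phi=1$);*
- *a rational number $\bar V$;*
- *an affine map from boxes $\mathcal B=[\underline w,\overline w]\subseteq[0,1]^D$ to states $s(\mathcal B)$.*

*They have the following properties.*

*(i) If $\mathcal B$ contains a safe position, then $V^*(s(\mathcal B))=\bar V$.*

*(ii) For every policy $\pi$ and every $k\ge1$,*

$$V^\pi(s(\mathcal B))\ge\bar V+\frac{\eta\,\alpha_k}{5D}\,\mathbb E\,\ell_k(w_0),\qquad \alpha_k=\Big(\frac{\gamma^2\phi^2p}{4}\Big)^k.$$

*Here $w_0$ is the projection onto $\mathcal B$ of the backlogs of $D$ designated products after the first action. If $\phi=1$, $p=1/(32k)$ and $\gamma=1-1/(512k^2)$, one may take $\alpha_k=1/8$.*

The construction uses the fact that a product's backlog cannot grow in a period without demand for it. Two such products whose backlogs must sum to one therefore store a number. Demand for both allows the number to be rewritten. Shared components impose inequalities on the stored numbers, and component shortages switch these inequalities on and off. Appendix A gives the details.

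**Theorem 2 (Uncomputability).** *For all rational $\gamma\in(0,1)$ and $h>0$, there are one elementary system with holding cost $h$ and at most six scenarios, and one rational $\bar V$, such that:*

*(i) whether $V^*(s)\le\bar V$ is undecidable for rational states $s$;*

*(ii) no algorithm, given a rational state and a rational $\epsilon>0$, returns a point within $\epsilon$ of an optimal action;*

*(iii) no optimal stationary policy is definable in an o-minimal expansion of the real field, even with arbitrary real parameters.*

Part (iii) excludes piecewise linear and piecewise polynomial policies with finitely many semialgebraic pieces. By Wilkie's theorem [20], it also excludes finite networks with ReLU, sigmoid or softplus activations.

**Theorem 3 (PSPACE-Completeness).** *Given an instance and $1/\epsilon$ in unary, $V^*(s)$ can be computed within $\epsilon$ in polynomial space. This task is PSPACE-hard for elementary systems with five scenarios. If an algorithm implements $\epsilon$-optimal policies for these systems in time $\mathrm{poly}(N/\epsilon)$, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

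Since $V^*(s)\le N^{O(1)}$, there is also no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$. The discount factor in Theorem 3 approaches one. The next result fixes it and uses the Exponential Time Hypothesis (ETH) [8].

**Theorem 4 (Fixed Discount Factor).** *Fix a rational $\gamma\in(0,1)$. For every ATO instance, an $\epsilon$-approximation of $V^*(s)$ and an $\epsilon$-optimal policy can be computed in time $(N/\epsilon)^{O(\log(N/\epsilon))}$.*

*Under ETH, the value cannot be approximated in time $(N/\epsilon)^{o(\log(N/\epsilon))}$, even for elementary systems with any fixed rational holding cost $h>0$. Under randomized ETH, the same lower bound holds for implementing an $\epsilon$-optimal policy.*

Hardness does not depend on discounting or on a special initial state.

**Theorem 5 (Average Cost).** *Approximating the optimal long-run average cost from the empty state within $\epsilon$, with $1/\epsilon$ in unary, is PSPACE-hard for elementary systems with six scenarios.*

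## 4 Implications for Data-driven Control

**Corollary 1 (Statistical–Computational Gap).** *Suppose a learner receives the system primitives and $M$ demand samples. Suppose that in time $\mathrm{poly}(N,M)$ it returns a policy that runs in time $\mathrm{poly}(N,M)$. If, for some $c>0$, the optimality gap is at most $N^{O(1)}M^{-c}$ with probability at least $2/3$, then $\mathrm{PSPACE}=\mathrm{BPP}$. If such a learner exists for even one fixed rational $\gamma$, then randomized ETH fails.*

A guarantee of the form given in [21] therefore cannot be combined with polynomial running time when the regression error is inverse-polynomial in $M$. Unlimited training time does not remove the obstacle.

**Corollary 2 (No Compact Value Function).** *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there is a sequence of elementary systems whose value functions cannot be approximated by polynomial-size circuits to a certain inverse-polynomial accuracy on polynomially bounded integer states. This includes ReLU networks with polynomially many bits, whether input convex or not.*

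**Insights on Allocation.** The optimal policy constructed for Theorem 1(i) uses explicit, constant base-stock levels. It also obeys the no-holdback rule. Only the choice of which backlogs to serve remains, and that choice alone is uncomputable in Theorem 2.

## 5 Conclusion

Convexity and short, identical lead times do not make ATO control tractable. No effective characterization of optimal policies covers all bills of materials. Under ETH, no general method at a fixed discount factor improves on the scenario tree by more than a constant in the exponent.

These are worst-case results. Our instances have demand that is correlated across products, and Theorems 3 and 5 use polynomially large holding costs. The results do not exclude efficient algorithms for a fixed relative error.

# Appendix

## A The ATO System of a Linear Game

**Scenarios.** There are three kinds:

- the *zero* scenario $\bot$, with probability $1-\phi$ and no demand;
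- the *idle* scenario $\circ$, with probability $\phi(1-p)$;
- the *writes* $\sigma=(\beta,c)\in\Sigma:=\{0,1\}\times\Gamma$, each with probability $\phi p/K$.

Let $\sigma(t)$ be the scenario of period $t$. The *window* at time $t$ is $(\sigma(t-1),\sigma(t))$. By convention, $\sigma(-1)=\sigma(0)=\circ$.

**Variables.** The vector $v$ consists of a scalar $\omega$, two *banks* $(X^\beta,\bar X^\beta)\in\mathbb R^{2D}$ for $\beta=0,1$, and scalars $\rho_\sigma$ for $\sigma\in\Sigma$. The banks alternate as in a master–slave flip-flop. Each $\rho_\sigma$ has capacity $U=2D+1$, and every other variable has capacity one. Write $U_i$ for the capacity of variable $i$.

Consider the relations

$$X^\beta+\bar X^\beta=\omega\mathbf 1\qquad(\beta=0,1), \tag{3}$$

$$P_cX^{1-\beta}+P'_cX^\beta-g_c\,\omega\le\rho_\sigma\mathbf 1\qquad(\sigma=(\beta,c)\in\Sigma). \tag{4}$$

Split each equation into two inequalities and write the system as $Gv\le0$. The entries of $G$ are in $\{0,\pm1\}$. For each row $r$, put $\nu_r=\sum_{i:G_{ri}=-1}U_i$. Put $\Lambda=4\sum_iU_i$.

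The variables $\rho_\sigma$ are *writable* in every scenario except $\bot$. Bank $\beta$ is writable only in the scenarios $(\beta,c)$. The variable $\omega$ is never writable.

**Products and Components.** Each variable $i$ has a *memory product* $i$ and a *partner product* $i'$. Each row of $G$ and each write has its own *slack product*. The components are as follows.

| Component $j$ | Products using one unit | $(A^\top d(\sigma))_j$ for $\sigma\ne\bot$ | Level $S_j$ |
|---|---|---|---|
| Cell $i$ | $i$ and $i'$ | $3U_i+U_i\mathbb 1\{\sigma=\circ\}$ | $6U_i$ |
| Row $r$ | $i$ if $G_{ri}=1$; $i'$ if $G_{ri}=-1$; slack $r$ | $\Lambda+\nu_r\mathbb 1\{\sigma=\circ\}$ | $2\Lambda$ |
| Gate $\sigma'\in\Sigma$ | $\rho_{\sigma'}$ and slack $\sigma'$ | $\Lambda-U\mathbb 1\{\sigma=\sigma'\}$ | $2\Lambda-U$ |

Memory product $i$ has demand $U_i$ when writable and zero otherwise. The third column then determines the demands of the partners and slack products. In every scenario other than $\bot$,

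$$d_{i'}\ge2U_i,\qquad d_{\text{slack }r}=\Lambda-3\nu_r-\sum_iG_{ri}d_i\ge\frac\Lambda4,\qquad d_{\text{slack }\sigma'}\ge U. \tag{5}$$

Different scenarios have different demand vectors, so the controller observes $\sigma(t)$.

The holding costs equal $h$. The backorder costs are $A\mathbf 1$, reduced by $\eta$ for product $\omega$. From now on, $v(t)$ denotes the part of $B(t)$ belonging to the memory products. Thus

$$C(t)=h\mathbf 1^\top I(t)+\mathbf 1^\top A^\top B(t)-\eta\,\omega(t). \tag{6}$$

**Shortages.** Put $q(t)=A^\top(d(t-1)+d(t))-S$. If the window contains $\bot$, every entry of $q(t)$ is negative, and we set $\iota(t)=0$. Otherwise, let $\iota(t)$ count the idle periods in the window, and let $n_\sigma(t)$ count the occurrences of $\sigma$. In that case, the cell, row and gate entries of $q(t)$ are

$$U_i\iota(t),\qquad \nu_r\iota(t),\qquad U(1-n_\sigma(t)). \tag{7}$$

Let $\tau$ be the first time at which $\iota(t)=0$. Define

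$$C^0(t)=\mathbf 1^\top q(t)^++h\mathbf 1^\top q(t)^-,\qquad \bar V=\sum_{t\ge0}\gamma^t\big(\mathbb EC^0(t)-\eta\,\mathbb P(\tau>t)\big).$$

The expectation $\mathbb EC^0(t)$ is constant for $t\ge2$. The sum involving $\tau$ solves a linear system with two unknowns, according to whether the last scenario was idle or a write. Hence $\bar V$ is rational and computable in polynomial time.

**Initial State.** Let $v^0$ have $\omega=1$, $X^\beta=\overline w$ and $\bar X^\beta=\mathbf 1-\underline w$, with zero entries for all other products. The state $s(\mathcal B)$ is

$$\tilde u(0)=d(\circ)+v^0,\qquad x(0)=A^\top v^0+S-A^\top d(\circ),\qquad R(0)=A^\top d(\circ).$$

All its entries are nonnegative.

## B Streaming Verifiers

A *streaming verifier* has a read-only tape, initially holding an input of length $n_0$. In each of $k$ rounds, a public fair coin is appended to the tape. The verifier then computes deterministically. It may read any tape bit and request bits from a prover one at a time. It ends the round by rejecting or continuing.

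Its entire memory, including counters and head positions, has $S_0\ge\log_2(n_0+k)$ bits. Prover bits are lost unless stored there. The verifier accepts if it survives $k$ rounds, and afterwards it always continues.

A claim is *verified* if some prover is always accepted when the claim is true, and every prover is accepted with probability at most $1/2$ when it is false.

We use two published protocols. In both, the verifier stores one univariate polynomial while consecutive coins form the next challenge. The first coin is ignored. We assume that formulas are in conjunctive normal form, with at most three literals per clause and three occurrences per variable. This is arranged by introducing copies of variables linked by cycles of implications. In a quantified formula, the copies are existential and innermost.

**Quantified Formulas.** Shen's protocol [19] has $R_0=O(n_0^2)$ phases. In each phase, the prover sends a polynomial of degree at most three, since the arithmetized formula has degree at most three in each variable. The verifier checks its values at 0 and 1 against the current claim, using at most one earlier challenge. Its value at a fresh challenge becomes the next claim. Finally, the verifier evaluates the arithmetized formula at earlier challenges.

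Completeness is perfect, and the soundness error is at most $3R_0/|\mathbb F|$. Take a field of characteristic two with $6R_0\le|\mathbb F|<12R_0$. All challenges can be reread from the tape, so the verifier stores only a constant number of field elements and counters. Hence:

> **(V1)** Truth of quantified Boolean formulas is verified with $k=\mathrm{poly}(n_0)$ and $S_0=O(\log n_0)$.

**Counting.** Consider a formula with $n_1$ variables, where $n_1$ is large. Group the variables into blocks of $g=\lfloor\frac13\log_2n_1\rfloor$, padding the last block. Put $a=\lceil2\log_2n_1\rceil$ and take a prime $\mathfrak p\in(2^a,2^{a+1})$.

Represent a block by an element of $\{0,\dots,2^g-1\}\subset\mathbb F_{\mathfrak p}$. By Lagrange interpolation, each of its bits is a polynomial of degree below $2^g$ in that element. The arithmetized formula then has degree at most $3g2^g$ in each block variable. It can be evaluated in logarithmic space.

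The sum-check protocol [11] checks that its sum over all block values is zero. For each block, the prover sends a polynomial of that degree. The verifier compares its sum over the block values with the current claim and evaluates it at a uniform challenge in $\{0,\dots,2^a-1\}$. The last claim is checked by evaluating the formula.

Completeness is perfect, and the soundness error is at most $\lceil n_1/g\rceil3g2^g/2^a=o(1)$. One polynomial takes $O(n_1^{1/3}\log^2n_1)$ bits, and the challenges use $a\lceil n_1/g\rceil$ coins. Hence:

> **(V2)** The claim that $\mathfrak p$ divides the number of satisfying assignments is verified with $k=O(n_1)$ and $S_0=O(\sqrt{n_1})$.

## C Supporting Results

For the system of Appendix A, define

$$\mathcal E(t)=\|A^\top B(t)-q(t)^+\|_1,\qquad \zeta(t)=\mathcal E(t)+|1-\omega(t)|.$$

**Lemma 1 (Pinning).** *Every policy with $\mathbb EC(t)<\infty$ satisfies*

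$$\mathbb EC(t)\ge\mathbb E\big[C^0(t)+\kappa\,\mathcal E(t)-\eta\,\omega(t)\big].$$

**Lemma 2 (Simulation).** *If $\mathcal B$ contains a safe position, a base-stock, no-holdback policy has cost $\bar V$ from $s(\mathcal B)$.*

**Lemma 3 (Readout).** *Under every policy:*

*(a) $\omega(t)\le\iota(t)+\mathcal E(t)$;*

*(b) each equation in (3) holds within $\mathcal E(t)$;*

*(c) if $\sigma$ is in the window, every entry of the left side of (4) is at most $\mathcal E(t)$;*

*(d) a variable that is not writable in period $t\ge1$ satisfies $v_i(t)\le v_i(t-1)$.*

The *schedule* is the sequence $\sigma(1),\dots,\sigma(T)$ with the letters of the writes erased. Ignoring idle periods, group consecutive writes to the same bank into maximal *runs*. Call the schedule *regular* if $\tau>T$, there are at least $k$ runs, and the first run writes bank 1. Put

$$Z=\max_{0\le t\le T}\zeta(t),\qquad \Psi=\min\{Z,1\}\,\mathbb 1\{\text{regular}\}.$$

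**Lemma 4 (Extraction).** *Every policy satisfies*

$$V^\pi(s(\mathcal B))-\bar V\ge\eta\gamma^T\,\mathbb E\Psi,\qquad \mathbb E\Psi\ge\frac{\mathbb P(\mathrm{regular})}{5D}\,\mathbb E\ell_k(w_0),$$

*where $w_0$ is the projection of $X^0(0)$ onto $\mathcal B$.*

**Lemma 5 (Verifiers as Games).** *Given a streaming verifier that verifies a claim, and an input length, one can construct a two-letter linear game in time $2^{O(S_0)}$. Each input gives a 0/1 position $w_0$. If the claim is true, $w_0$ is safe. If it is false, $\ell_k(w_0)\ge2^{-O(S_0)}$.*

**Lemma 6 (Batching).** *Given a two-letter game, a position $w_0$ and an integer $J\ge1$, one can construct a game larger by a factor $2^{O(J)}$, with $2^J$ letters, and a box. If $w_0$ is safe, the box contains a safe position. At every position of the box, the new game's loss over $\lceil k/J\rceil$ moves is at least $\ell_k(w_0)/(D+1)$.*

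**Proposition 1 (Scenario Tree).** *For arbitrary lead times, $V^*(s)$ can be approximated within $\epsilon$ in space $\mathrm{poly}(N,\log(1/\epsilon))$. Such an approximation and an $\epsilon$-optimal policy can also be computed in time $N^{O(T)}$, where $T=O((1-\gamma)^{-1}\log(N/\epsilon))$.*

## D Proofs

**Proof Roadmap.** Section D.1 shows that changing the orders or holding back components cannot cheaply relax the intended constraints. Section D.2 translates between policies and game strategies. Section D.3 builds games from verifiers. Sections D.4–D.6 prove the complexity results.

### D.1 The Pinning Argument

Define $\delta(t)=q(t)-A^\top\tilde u(t)+x(t)$. The dynamics (1) give

$$I(t)=A^\top B(t)-q(t)+\delta(t),\qquad \delta(t+1)=\delta(t)+R(t)-A^\top d(t-1). \tag{8}$$

From $s(\mathcal B)$ we have $\delta(0)=\delta(1)=0$. For $t\ge2$, the vector $\delta(t)$ is determined at time $t-2$. It is therefore independent of $q(t)$.

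*Proof of Lemma 1.* We use a quantitative form of newsvendor duality; compare the decomposition in [5]. Fix a component $j$, drop its index, and write $W=(A^\top B(t))_j\ge0$. By (6), it suffices to prove

$$\mathbb E[hI+W-hq^--q^+]\ge\kappa\,\mathbb E|W-q^+|. \tag{9}$$

For $t\le1$, (8) gives $W\ge q^+$ and $I-q^-=W-q^+$, so (9) holds.

Now let $t\ge2$, and condition on the absence of $\bot$ from the window. By (7):

- for a cell or row, $q<0$ has probability zero and $q\le0$ has probability at least $p^2$;
- for a gate, $q<0$ has probability $p^2/K^2$ and $q\le0$ has probability at least $p/K$.

Since $K\ge4$ and $p\le1/4$, the middle term of (2) lies between the two probabilities, at distance at least $p^2/(2K)$ from each. Removing the conditioning applies the map $u\mapsto1-\phi^2(1-u)$, which sends that middle term to $1/(1+h)$. Hence

$$\mathbb P(q<0)+2\kappa\le\frac1{1+h}\le\mathbb P(q\le0)-2\kappa. \tag{10}$$

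Let $\lambda$ equal $1$ on $\{q>0\}$, $-h$ on $\{q<0\}$ and $\lambda_0$ on $\{q=0\}$. Choose $\lambda_0$ so that $\mathbb E\lambda=0$. By (10),

$$\begin{aligned}(1-\lambda_0)\mathbb P(q=0)&=1-(1+h)\mathbb P(q<0)\ge2\kappa,\\ (h+\lambda_0)\mathbb P(q=0)&=(1+h)\mathbb P(q\le0)-1\ge2\kappa.\end{aligned}$$

Finite expected cost makes $\delta$ integrable, and independence gives $\mathbb E[\lambda\delta]=0$. Also $\lambda q=q^++hq^-$ and $q=W-I+\delta$. The left side of (9) therefore equals

$$\mathbb E[(h+\lambda)I+(1-\lambda)W]\ge Y+2\kappa\,\mathbb E[I+W\mid q=0],$$

where $Y=\mathbb E[I\mathbb 1\{q>0\}+W\mathbb 1\{q<0\}]$.

On $\{q>0\}$ we have $|W-q^+|\le I+|\delta|$. On $\{q\le0\}$ we have $|W-q^+|=W$. Independence also gives

$$\mathbb E|\delta|=\mathbb E\big[|\delta|\,\big|\,q=0\big]\le\mathbb E[I+W\mid q=0].$$

Thus $\mathbb E|W-q^+|\le Y+2\mathbb E[I+W\mid q=0]$, which proves (9). □

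### D.2 The Simulation Arguments

*Proof of Lemma 2.* Order $z(t+1)=A^\top d(t)$. This is the base-stock rule with levels $S$, and it keeps $\delta\equiv0$.

Before time $\tau$, choose the memory backlogs as follows.

- Keep $\omega=1$ and $\bar X^\beta=\mathbf 1-X^\beta$. Initially, both banks hold a safe position from $\mathcal B$.
- On a write $(\beta,c)$, replace $X^\beta$ by a safe position reachable from $X^{1-\beta}$ without violation under letter $c$. Leave the banks unchanged otherwise.
- Set $\rho_\sigma=0$ if $\sigma$ is in the window, and $\rho_\sigma=U$ otherwise.

From time $\tau$ on, set $v=0$.

Before $\tau$, each window contains at most one write, and the banks have not changed since that write. Its inequalities (4) therefore hold. The others hold because their left sides are at most $U$. Thus $Gv\le0$ and $0\le v_i\le U_i\iota$ at all times.

Give partner $i'$ the backlog $U_i\iota-v_i$. Give slack $r$ the backlog $-(Gv)_r$, and give slack $\sigma$ the backlog $q_\sigma^+-\rho_\sigma$. These are nonnegative and yield $A^\top B=q^+$. By (8), $I=q^-\ge0$.

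It remains to check that $B(t)\le\tilde u(t)$. In scenario $\bot$, all chosen backlogs are zero. Otherwise, (5) shows that current demand covers each partner and slack backlog. It also covers each writable variable. No other variable increases, and $v^0$ covers the initial values.

The period cost is $C^0(t)-\eta\mathbb 1\{t<\tau\}$, so the total cost is $\bar V$. Every component $j$ of a backlogged product has $q_j>0$ and hence $I_j=0$. The policy therefore obeys the no-holdback rule. □

*Proof of Lemma 3.* Let $\mathcal E_j$ be the contribution of component $j$ to $\mathcal E(t)$. The cell components give

$$|v_i+B_{i'}-U_i\iota|\le\mathcal E_i,$$

which implies (a). Row component $r$ gives

$$\sum_{i:G_{ri}=1}v_i+\sum_{i:G_{ri}=-1}B_{i'}\le\nu_r\iota+\mathcal E_r.$$

Substituting the cell bounds yields $(Gv)_r\le\mathcal E_r+\sum_i\mathcal E_i$, which implies (b). If $\sigma$ is in the window, then $q_\sigma^+=0$ and $\rho_\sigma\le\mathcal E_\sigma$. Adding this bound proves (c). Part (d) follows from $B(t)\le B(t-1)+d(t)$. □

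*Proof of Lemma 4.* For the first inequality, we may assume finite cost. By Lemma 3, $\omega(t)\le1$ always, and $\omega(t)\le\mathcal E(\tau)$ for $t\ge\tau$. Hence

$$\eta\sum_{t\ge\tau}\gamma^t\omega(t)\le\kappa\gamma^\tau\mathcal E(\tau).$$

Summing Lemma 1 over $t$ gives

$$V^\pi-\bar V\ge\mathbb E\sum_{t<\tau}\gamma^t\big[\kappa\mathcal E(t)+\eta(1-\omega(t))\big]\ge\eta\gamma^T\mathbb E\Psi.$$

For the second inequality, fix a regular schedule. Let $t_0=0$, and let $t_i$ be the time of the last write in run $i$. For $1\le i\le k$, let $c_i$ be the letter at time $t_i$. Let $w_i$ be the projection of $X^{i\bmod2}(t_i)$ onto $[0,1]^D$.

By Lemma 3(b), $\|X^\beta+\bar X^\beta-\mathbf 1\|_\infty\le Z$ up to time $T$. Each projection therefore moves a coordinate by at most $Z$. This includes the projection defining $w_0$, because $X^0(0)\le\overline w$ and $\bar X^0(0)\le\mathbf 1-\underline w$.

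Bank $\beta=(i-1)\bmod2$ is not written during $(t_{i-1},t_i]$. Neither half of it increases, and their sum falls by at most $2Z$. Thus

$$\|X^\beta(t_i)-w_{i-1}\|_\infty\le3Z.$$

By Lemma 3(c), the move from $w_{i-1}$ to $w_i$ has violation at most $3DZ+DZ+Z\le5DZ$. Every violation is also at most $2D+1$. The largest violation is consequently at most $5D\min\{Z,1\}$.

Condition further on the policy's seed and on all letters at times other than $t_1,\dots,t_k$. The letters $c_1,\dots,c_k$ remain independent and uniform, and $w_i$ depends only on $c_1,\dots,c_i$. We have thus obtained a game strategy, whose expected largest violation is at least $\ell_k(w_0)$. Since $w_0$ depends only on the seed, averaging proves the claim. □

*Proof of Theorem 1.* Lemma 4 gives $V^*\ge\bar V$, so Lemma 2 proves (i).

For (ii), take $T=2k$. The schedule that alternates banks, starting with bank 1, and follows every write by an idle period is regular. Its probability is at least $(\phi^2p/4)^k$. Lemma 4 gives the first value of $\alpha_k$.

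For the second value, take $T=256k^2$. Then $\mathbb P(\tau\le T)\le Tp^2=1/4$. The starting time of run $k$ has mean at most $2k/p=T/4$, so it exceeds $T$ with probability at most $1/4$. By symmetry between the banks, $\mathbb P(\text{regular})\ge1/4$. Finally, $\gamma^T\ge1/2$. □

### D.3 The Flow Arguments

*Proof of Lemma 5.* Describe one round by an acyclic graph whose nodes record the memory content and the number of steps taken. Each memory content $u$ has an entry node and an exit node.

Reading a prover bit gives two unguarded arcs. Reading a tape bit gives two arcs, guarded by the two possible values of that bit. Tape positions are counted from the newest bit. A rejection is a dead end. Let $E=2^{O(S_0)}$ be the total number of nodes and arcs.

A position is $(\mathsf t,\mathsf m,\mathsf f)$. It consists of $n_0+k$ tape values, a mass for each memory content, and a flow on each arc. Letter $c\in\{0,1\}$ requires:

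- $\mathsf t'_1=c$ and $\mathsf t'_{j+1}=\mathsf t_j$;
- conservation of $\mathsf f'$ at every node, with supply $\mathsf m_u$ at entry $u$ and demand $\mathsf m'_u$ at exit $u$;
- $\mathsf f'_e\le\mathsf t'_j$ if arc $e$ requires bit $j$ to be 1, and $\mathsf f'_e\le1-\mathsf t'_j$ if it requires 0.

Initially, $\mathsf t$ holds the input padded with zeros, $\mathsf m$ is the unit mass on the initial memory content, and $\mathsf f=0$. If the claim is true, sending unit flow along the honest prover's path is safe.

Suppose the claim is false. Fix any strategy, and let $\Delta$ be its largest violation in $k$ moves. Each tape value is within $k\Delta$ of the true bit. An arc with a false guard thus carries flow at most $(k+1)\Delta$.

Let $\varphi_i(\cdot)\in[0,1]$ be the best probability of surviving through round $k$ from a node in round $i$, given the first $i$ coins. It does not increase along an arc that is unguarded or has a true guard. Multiplying the conservation equations by $\varphi_i$ and summing gives

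$$\sum_u\mathsf m^i_u\,\varphi_i(\text{exit }u)\le\sum_u\mathsf m^{i-1}_u\,\varphi_i(\text{entry }u)+(k+1)E\Delta.$$

Given the first $i-1$ coins, $\mathsf m^{i-1}$ is fixed and the mean of $\varphi_i(\text{entry }u)$ is $\varphi_{i-1}(\text{exit }u)$. Also $\varphi_k(\text{exit }u)=1$. Taking expectations and using soundness yields

$$\mathbb E[\mathbf 1^\top\mathsf m^k]\le\tfrac12+k(k+1)E\,\mathbb E\Delta.$$

Unweighted conservation gives $\mathbf 1^\top\mathsf m^k\ge1-kE\Delta$. Therefore $\mathbb E\Delta\ge1/(2k(k+2)E)$. □

*Proof of Lemma 6.* A new position is a tree $(w^u)$ of old positions, indexed by binary words $u$ of length at most $J$. A new letter is a word $c\in\{0,1\}^J$. It imposes two requirements:

- in the current tree, each pair $(w^u,w^{ub})$ satisfies the old inequalities for letter $b$;
- the root of the next tree equals the current leaf $w^c$.

The box fixes the root at $w_0$ and leaves all other coordinates free. If $w_0$ is safe, filling the trees according to a safe strategy avoids all violations.

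Conversely, take a new strategy with largest violation $\Delta$. Follow each tree downwards as the bits of the next letter are revealed. The tree was chosen before these bits, so this is a valid strategy in the old game. Each root is within $\Delta$ of the preceding leaf. Every old violation is therefore at most $(D+1)\Delta$. □

### D.4 Proof of Theorem 2

We first check that (2) can be met for any fixed $h$. Fix a rational $p\le1/4$ with $p^2\le1/(1+h)$. The values of $\phi$ satisfying (2) form a subinterval of $(0,1]$ of length $\Omega(1/K)$. It contains a rational with denominator $O(K)$. The constants depend only on $h$ and $p$.

Take disjoint recursively enumerable sets $H_0,H_1\subset\mathbb N$ that no computable set separates. By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there are integer polynomials $f_0,f_1$ and an integer $g$ such that

$$e\in H_\beta\iff f_\beta(e,z)=0\text{ for some }z\in\mathbb N^g.$$

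Let $\mu(e,z)$ list all monomials of degree at most $d_0:=\max_\beta\deg f_\beta^2$, starting with the constant monomial. Letter 0 increments $z_1$, and letter 1 shifts the coordinates of $z$ cyclically. Every $z\in\mathbb N^g$ is reachable from zero. Letter $c$ acts on $\mu$ by a nonnegative integer matrix $M_c$. Let the integer $J$ bound all row sums of these matrices.

Consider the game with positions $(\xi,\alpha)$ and constraints

$$J\xi'=M_c\xi,\qquad J\alpha'=\alpha,\qquad \xi_1-\langle f_1^2,\xi\rangle\le\alpha\le\langle f_0^2,\xi\rangle.$$

Here polynomials are identified with their coefficient vectors. To obtain coefficients in $\{0,\pm1\}$, replace each coordinate by sufficiently many copies. Require the copies to be equal in both the current and the next position.

Put $\lambda_e=(e+1)^{-d_0}$. Let $\mathcal B_e$ be the box given by $\xi=\lambda_e\mu(e,0)$ and $0\le\alpha\le\lambda_e$. After $i$ moves without violation, the position must be $J^{-i}(\lambda_e\mu(e,z),\alpha)$, which lies in the unit cube. Hence a position of $\mathcal B_e$ is safe exactly when its copies agree and

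$$1-f_1(e,z)^2\le\alpha/\lambda_e\le f_0(e,z)^2\qquad\text{for all }z\in\mathbb N^g.$$

From any other position, some finite word forces a violation, so $\ell_k>0$ for some $k$. The set of safe values of $\alpha/\lambda_e$ is $\{0\}$ if $e\in H_0$, is $\{1\}$ if $e\in H_1$, and is $[0,1]$ otherwise.

Apply Theorem 1 with $K=4$. Neither the system nor $\bar V$ depends on $e$.

*Part (i).* Shrink $\mathcal B_e$ to the point with $\alpha=\lambda_e$. At the corresponding state, $V^*\le\bar V$ holds exactly when $e\notin H_0$. This is undecidable.

*Part (ii).* Each $\mathcal B_e$ contains a safe position. Thus $V^*(s(\mathcal B_e))=\bar V$, and an optimal action exists by Lemma 2. By Theorem 1(ii), every optimal action gives $\ell_k(w_0)=0$ for all $k$, so $w_0$ is safe. An approximation of that action within $\lambda_e/4$ determines $\alpha$ within $\lambda_e/4$. Comparison with $\lambda_e/2$ would computably separate $H_0$ from $H_1$.

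*Part (iii).* The state $s(\mathcal B_e)$ is a rational function of the real parameter $e\ge0$. Under a definable stationary policy, the set of $e$ for which the first action gives $\alpha>\lambda_e/2$ is definable. By o-minimality, it is a finite union of points and intervals. Its intersection with $\mathbb N$ is finite or cofinite, and hence computable. If the policy were optimal, this set would separate $H_1$ from $H_0$. □

### D.5 Proofs of Theorems 3 and 4

*Proof of Proposition 1.* We use standard horizon truncation, as in [9]. Let $V_T$ be the optimal discounted cost of periods $0,\dots,T$.

The total usage of any component in these periods is at most $\bar z=N^{O(1)}(T+1)$. Capping every order at $\bar z$ preserves feasibility through time $T$ and does not increase cost. Follow an optimal capped policy and do nothing after time $T$. The cost in a period $t>T$ is then at most $N^{O(1)}t^2$. Since $(1-\gamma)^{-1}\le N$, the stated choice of $T$ gives

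$$V_T\le V^*\le V_T+\epsilon/2.$$

The value $V_T$ and an optimal capped policy solve a linear program on the scenario tree, of size $N^{O(T)}$.

For the space bound, round orders up and assembly quantities down to a grid of mesh $\epsilon/(NT)^{O(1)}$. This preserves feasibility and adds at most $\epsilon/2$ to the cost. Depth-first dynamic programming over the grid uses polynomial space. □

**A Common Test.** Suppose a box either contains a safe position or satisfies $\ell_k\ge\ell>0$ throughout. Let $p_0$ be the lower bound on $\mathbb P(\text{regular})$ from the proof of Theorem 1. Put $\psi=p_0\ell/(5D)$ and choose $\epsilon\le\eta\gamma^T\psi/3$.

In the first case, $V^*=\bar V$. In the second, $V^*\ge\bar V+3\epsilon$. An $\epsilon$-approximation of the value distinguishes the cases.

An $\epsilon$-optimal policy also distinguishes them. By Lemma 4, it has $\mathbb E\Psi\le\psi/3$ in the first case. In the second case, every policy has $\mathbb E\Psi\ge\psi$. Since $\Psi\in[0,1]$, it suffices to run $O(\psi^{-2})$ independent simulations of periods $0,\dots,T$.

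*Proof of Theorem 3.* Proposition 1 gives the space bound. For hardness, apply Lemma 5 to (V1). Then apply Theorem 1 with

$$K=4,\qquad \phi=1,\qquad p=\frac1{32k},\qquad h=\frac K{p^2}-1,\qquad \gamma=1-\frac1{512k^2}.$$

The system has five scenarios. The quantities $N$, $T$, $1/\psi$ and $1/\epsilon$ can all be taken polynomial in the formula length. The test therefore decides quantified Boolean formulas in polynomial time. It is deterministic given value approximations and has bounded error given policies. □

*Proof of Theorem 4.* Proposition 1 gives the upper bound.

By the sparsification lemma [8], ETH excludes $2^{o(n_1)}$-time satisfiability algorithms for the bounded-occurrence formulas of Appendix B. The same implication holds for randomized ETH.

For large $n_1$, the interval $(2^a,2^{a+1})$ contains at least $n_1$ primes. The product of $n_1$ such primes exceeds the number of assignments. The formula is therefore unsatisfiable exactly when the claim in (V2) holds for all of them.

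For each prime, apply Lemma 5 and then Lemma 6 with $J=\lceil\sqrt{n_1}\rceil$. The resulting game has size $2^{O(\sqrt{n_1})}$. A false claim causes loss at least $2^{-O(\sqrt{n_1})}$ within $O(\sqrt{n_1})$ moves.

Apply Theorem 1 with the given $\gamma$ and $h$, and with $p$ and $\phi$ chosen as in Section D.4. Take $T$ to be twice the number of moves. Both $\gamma^T$ and $p_0$ are at least $2^{-O(\sqrt{n_1})}$. Hence we can take

$$N,\quad 1/\psi,\quad 1/\epsilon\ \le\ 2^{O(\sqrt{n_1})}.$$

An algorithm with running time $(N/\epsilon)^{o(\log(N/\epsilon))}$ would perform all the tests in time $2^{o(n_1)}$. This includes the repetitions needed to reduce the error probability. □

*Proof of Corollary 1.* In either reduction, the demand distribution is known and can be sampled. Choose $M=\mathrm{poly}(N/\epsilon)$ so that the promised gap is at most $\epsilon$. Run the learner repeatedly and estimate $\mathbb E\Psi$ for each returned policy. If the box contains a safe position, with high probability some policy has $\mathbb E\Psi\le\psi/3$. Otherwise, all have $\mathbb E\Psi\ge\psi$. The preceding two proofs now apply. □

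*Proof of Corollary 2.* In the proof of Theorem 3, the system and $\bar V$ depend only on the formula length. The formula enters only through the initial state, whose entries are polynomially bounded integers. Circuits approximating these value functions within $\epsilon$ would decide quantified Boolean formulas. □

### D.6 The Restart Argument

*Proof of Theorem 5.* Take the game, the 0/1 position $w_0$ and the parameters $K,\phi,p,h,T$ from the proof of Theorem 3.

Add a non-idle scenario $\star$ with probability $p_\star=p^2/K$, taken from the idle probability. Every variable, including $\omega$, is writable in $\star$. Give $\star$ its own variable $\rho_\star$ and gate, and add the rows

$$\pm(X^\beta-\omega w_0)\le\rho_\star\mathbf 1\qquad(\beta=0,1).$$

Construct the system as in Appendix A, now with $\eta=\kappa p_\star/3$.

For the new gate, $\mathbb P(q<0)=p_\star^2$ and $\mathbb P(q\le0)=2p_\star-p_\star^2$. Since $1/(1+h)=p_\star$, inequality (10) holds for it. It continues to hold for the other components. From the empty state, $\delta(2)=z(1)-S$, and (8) applies thereafter. Thus Lemmas 1 and 3 hold for $t\ge2$, with Lemma 3(c) covering the new rows.

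Call $t\ge2$ *marked* if $\sigma(t)=\star$ or $\iota(t)=0$. Let $\hat t$ be the last marked time at or before $t$, and put $\chi(t)=\iota(\hat t)\in\{0,1\}$. The first marked time has finite mean, and $\omega\le1$ before it. Earlier periods thus contribute only an additive constant to the bounds below.

Let $\bar C$ be the long-run average of $\mathbb E[C^0(t)-\eta\chi(t)]$. It is a rational number, computable in polynomial time from the finite Markov chain $(\sigma(t-1),\sigma(t),\chi(t))$.

Suppose $w_0$ is safe. Order $z(1)=S$, use the base-stock rule thereafter, and assemble nothing in periods 0 and 1. Keep $v=0$ until the first marked time and whenever $\chi=0$. At each marked time with $\iota=1$, load $w_0$ into both banks and restart the policy of Lemma 2. Then $\mathcal E=0$ and $\omega=\chi$, so the average cost is $\bar C$.

Now suppose $\ell_k(w_0)\ge\ell$. Take any policy with finite expected period costs. Lemma 3 gives $\omega(t)\le\chi(t)+\mathcal E(\hat t)$, so

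$$\chi(t)-\omega(t)\ge|\chi(t)-\omega(t)|-2\mathcal E(\hat t).$$

Given the past, the expected wait for the next $\star$ is $1/p_\star$. For every horizon $H$, it follows that

$$\sum_{t\le H}\mathbb E\,\mathcal E(\hat t)\le\frac1{p_\star}\sum_{2\le t\le H}\mathbb E\,\mathcal E(t).$$

Since $\kappa-2\eta/p_\star\ge\eta$, Lemma 1 yields

$$\sum_{t\le H}\mathbb EC(t)\ge H\bar C+\eta\sum_{t\le H}\mathbb E\big[\mathcal E(t)+|\chi(t)-\omega(t)|\big]-o(H). \tag{11}$$

For each $t_0\ge3$, consider the following event. Periods $t_0-2,t_0-1,t_0$ have scenarios $\circ,\star,\circ$, and the next $T$ periods form a regular schedule without $\star$. Since $Tp_\star=1/16$, its probability is at least

$$p_\star(1-p-p_\star)^2\Big(\frac14-\frac1{16}\Big)\ge\frac{p_\star}{8}.$$

On this event, $\chi=1$ throughout $[t_0,t_0+T]$. The new rows give $\|X^0(t_0)-w_0\|_\infty\le\zeta(t_0)$. The extraction argument of Lemma 4 therefore applies with time origin $t_0$. It shows that the conditional mean of $\sum_{t=t_0}^{t_0+T}\zeta(t)$ is at least $\ell/(5D)$.

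Each period belongs to at most $T+1$ such intervals. By (11), the average cost is at least

$$\bar C+\frac{\eta\,p_\star\,\ell}{40D(T+1)}.$$

The gap is inverse-polynomial in the formula length, which proves the theorem. □
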